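\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cM}{\mathcal M}
\newcommand{\cY}{\mathcal Y}
\newcommand{\PP}{\mathrm P}
\DeclareMathOperator{\aw}{aw}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\Nk}{Nk}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\gr}{gr}

\title{An Asymptotically Sharp Layer Theorem for Integer-Occupied Slices of a
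Convex Body}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $K\subset\R^d$ be a convex body of lattice width $w$.  Its lattice points
occupy at least $w-2d-O(d^{5/6})$ levels of every nonzero integer functional.
Arithmetic width and lattice width therefore differ by at most a linear
function of the dimension.  Examples of every width $w\ge2d$ show that the
coefficient $2$ is optimal; for centrally symmetric bodies the optimal
coefficient is $1$.  The bound follows from an interpolation theorem: Laurent
polynomials with exponents in the interior of $K$ take arbitrary values at any
$w-2d-O(d^{5/6})$ points of the complex torus.  The same theorem shows that
the covering gonality and the degree of irrationality of every nondegenerate
toric hypersurface equal the lattice width of its Newton polytope up to $O(d)$.
\end{abstract}

\section{Introduction}

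Branching on an integer functional divides an integer program into parallel
layers \cite{Lenstra}.  The lattice width $w(K)$ measures the least number of
layers that meet a convex body $K\subset\R^d$.  The arithmetic width $\aw(K)$
of De Loera, Marsters and O'Neill \cite{DMO} is the least number of layers that
contain its lattice points; see also \cite{DezaOnn}.  Liu \cite{Liu} separated
the real and integer counts for a planar disk--slab, where a selected
functional can have five real layers but at most four occupied ones.  This
raises the general question of how much can be saved by counting only occupied
layers.

One always has $\aw(K)\le w(K)+1$.  A lower bound must control every integer
direction, including long ones in which most layers are empty.  It must also
contain the flatness theorem, which is the case $\aw(K)=0$.  Wang and Xue
\cite{WangXue} recently showed that a body without interior lattice points has
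width less than $2d$.  Applied to a homothet of $K$ between two occupied
layers, their theorem gives $\aw(K)\ge w(K)/(2d)-1$.  The bounds coming from
plank theorems and Seshadri constants also lose a factor of the dimension
\cite{BezdekLitvak,AmbroIto}.

The main result is that the loss is additive:
\[
 w(K)-2d-O(d^{5/6})\le\aw(K)\le w(K)+1
\]
for every convex body, with an absolute implied constant.  The term $2d$ is
asymptotically optimal for every value $w(K)\ge2d$.  The lower bound is a
special case of Theorem~\ref{thm:interpolation}: for any $N<w(K)-2d-O(d^{5/6})$
distinct points $z_1,\dots,z_N\in(\CC^*)^d$, the Vandermonde matrix
$(z_j^a)$, with $a\in\inte K\cap\Z^d$, has rank $N$.  Flatness is the case of
one point.  Points on a one-parameter subgroup give the layer count, and other
choices give sampling and gonality bounds.  The coefficient $2$ uses the
recently proved symmetric Mahler inequality \cite{Mahler}.  Without it, the
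same proof gives $8/\pi$.

The proof excludes a minimal dependent set of points by building a singular
weight that isolates one of them.  A variational argument, adapted from the
one-point method of \cite{Fujita,WangXue}, treats $O(d)$ points at once and
leaves a singular locus of small dimension.  Angehrn--Siu cutting reduces that
locus to a curve.  A rank estimate then shows that $O(d)$ suitably chosen
points force all the others to be singular at no further cost.  Only the last
cut, along the curve, involves the full number of points, and it costs one
unit of width for each.

\section{Setting and notation}
\label{sec:setting}

A convex body is a compact convex set with nonempty interior.  With $u$ ranging
over $\Z^d\setminus\{0\}$, put
\[
 w(K)=\min_u\max_{x,y\in K}u\cdot(x-y),\qquad
 \aw(K)=\min_u\bigl|\{u\cdot a:a\in K\cap\Z^d\}\bigr|.
\]
Every convex body $Q\subset\R^k$ satisfies
\begin{equation}
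 k!\vol(Q)\ge\bigl(w(Q)/\kappa\bigr)^k,
 \label{eq:volume-width}
\end{equation}
with $\kappa=2$ in general and $\kappa=1$ if $Q$ is centrally symmetric.
Indeed, for $Q=-Q$, Minkowski's theorem gives $\vol(Q^\circ)\le(4/w(Q))^k$, and
the symmetric Mahler inequality \cite{Mahler} states that
$\vol(Q)\vol(Q^\circ)\ge4^k/k!$.  In general, apply this to $Q-Q$, which has
width $2w(Q)$ and, by the Rogers--Shephard inequality, volume at most
$4^k\vol(Q)$.  A sharper form is in \cite{LianXue}.  Kuperberg's bound
$\vol(Q)\vol(Q^\circ)\ge\pi^k/k!$ \cite{Kuperberg} gives
\eqref{eq:volume-width} with $\kappa$ multiplied by $4/\pi$.

Fix a convex body $K\subset\R^d$, the corresponding $\kappa$, and a point
$o\in\inte K$.  Write
\[
 w=w(K),\qquad K=o+wC.
\]
Thus $0\in\inte C$ and $w(C)=1$.  Put $\kappa_1=1$ and $\kappa_k=\kappa$ for
$k\ge2$.  For every surjective homomorphism $\pi:\Z^d\to\Z^k$, the body $\pi C$
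has lattice width at least $1$, so
\begin{equation}
 k!\vol(\pi C)\ge\kappa_k^{-k}.
 \label{eq:projection}
\end{equation}

Let $T=(\CC^*)^d$ and $R=\CC[x_1^{\pm1},\dots,x_d^{\pm1}]$.  For $S\subset\R^d$,
let $V(S)$ be the span of the monomials $x^a$ with $a\in S\cap\Z^d$.  For real
$m\ge0$ put $V_m=V(mC)$ and $n_m=\dim V_m$.  These spaces increase with $m$,
contain $1$, and satisfy $V_mV_{m'}\subset V_{m+m'}$.  As $m\to\infty$,
\[
 n_m=\vol(C)m^d+O(m^{d-1}).
\]
Fix $m_0$ with $[0,d]^d\subset m_0C$.  Then $V_{m_0}$ contains every polynomial
of degree at most $d$.

\begin{definition}
A set $S\subset\R^d$ \emph{interpolates} on a finite set $Z\subset T$ if the
evaluation map $V(S)\to\CC^Z$ is onto.  A \emph{circuit} is a minimal finite
set on which $\inte K$ does not interpolate.
\end{definition}

On a circuit the evaluations satisfy a linear relation with no zero
coefficient.  Hence
\begin{equation}
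 \text{no element of $V(\inte K)$ is nonzero at exactly one point of a circuit.}
 \label{eq:circuit}
\end{equation}

A \emph{weight} is a function on $T$ of the form
\begin{equation}
 \psi=\max_j\sum_ic_{ji}\log|f_i|,\qquad c_{ji}\ge0,\quad 0\ne f_i\in R,
 \label{eq:weight}
\end{equation}
with finite index sets.  Weights are plurisubharmonic, and sums and nonnegative
multiples of weights are weights.  Put
\[
 \Log x=(\log|x_1|,\dots,\log|x_d|),\qquad H(x)=\max_{a\in C}a\cdot\Log x\ge0.
\]
A weight has \emph{cost at most $t$} if $\psi\le tH+O(1)$.  For example,
$\log|f|$ has cost at most $m$ when $0\ne f\in V_m$.  Define
\begin{align*}
 \Nk(\psi)&=\{z\in T:e^{-2\psi}\text{ is not integrable near }z\},\\
 c_z(\psi)&=\sup\{c>0:e^{-2c\psi}\text{ is integrable near }z\}.
\end{align*}
Lemma~\ref{lem:tests} below shows that $\Nk(\psi)$ is a proper algebraic subset
of $T$.

\begin{definition}
Let $Z\subset T$ be finite and nonempty.  For $0\le k<d$, the set $Z$ has
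\emph{property $\PP(k,t)$} if there are a weight $\psi$ of cost at most $t$ and
a point $z_0\in Z$ such that
\[
 Z\subset\Nk(\psi),\qquad c_{z_0}(\psi)=1,\qquad \dim_{z_0}\Nk(\psi)\le k.
\]
For $k\ge d$ and $t\ge0$, the property holds by convention.
\end{definition}

Singularities will be measured by valuations.  A \emph{chart at $y\in T$} is a
holomorphic germ $\mu:(\CC^d,0)\to(T,y)$ that is injective off the coordinate
hyperplanes and whose Jacobian is a unit times a monomial $\xi^e$.  A vector
$\alpha\in\R_{\ge0}^d$ then defines a \emph{chart valuation at $y$}:
\[
 v(f)=\min\{\alpha\cdot\beta:\xi^\beta\text{ occurs in }f\circ\mu\},\qquad
 A(v)=\sum_i\alpha_i(e_i+1).
\]
It is nontrivial if $\alpha\ne0$.  For the weight \eqref{eq:weight} put
$v(\psi)=\min_j\sum_ic_{ji}v(f_i)$.

Let $\mu:X\to T$ be a proper birational morphism from a smooth variety that is
an isomorphism off a simple normal crossing divisor $\Delta$.  Let $W$ be a
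connected component of the intersection of $r$ components of $\Delta$, and give
these components positive weights $\alpha_1,\dots,\alpha_r$.  At every point of
$W$, coordinates adapted to $\Delta$ form a chart.  With weight zero on the
remaining coordinates, all these charts define the same $v$ and $A(v)$
\cite[Section~3]{JonssonMustata}.  Such a $v$ is a \emph{monomial valuation}.
Its \emph{centre} is $Y(v)=\mu(W)$, and $v(f)>0$ exactly when $f$ vanishes on
$Y(v)$.  It is a chart valuation at each point of its centre.  The case $r=0$
is the trivial valuation, with $A(v)=0$ and centre $T$.

Suppose that $Y=Y(v)$ has dimension $k$.  By generic smoothness, a dense set of
smooth points $y\in Y$ admit such a chart with coordinates
\begin{equation}
 (\xi,\eta,\omega)\in\CC^r\times\CC^k\times\CC^{d-r-k},
 \label{eq:good-chart}
\end{equation}
where $W=\{\xi=0\}$, the Jacobian is a unit times a monomial in $\xi$, and
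$\mu|_W$ is the projection onto local coordinates $\eta$ of $Y$.  Call these
points \emph{good}.  For $\rho>0$, let $v^{y,\rho}$ be the chart valuation with
weights $\alpha$ on $\xi$, weight $\rho$ on each $\eta_i$, and weight zero on
$\omega$.  Then
\begin{equation}
 v^{y,\rho}\ge v,\qquad A(v^{y,\rho})=A(v)+k\rho.
 \label{eq:perturbation}
\end{equation}

\section{From singular weights to Laurent polynomials}

The first lemma collects standard facts in the form used later.

\begin{lemma}[Valuative tests]
\label{lem:tests}
Let $\psi$ be a weight.
\begin{enumerate}[label=\textup{(\alph*)}]
\item If a nontrivial chart valuation at $y$ has $v(\psi)\ge A(v)$, then
$y\in\Nk(\psi)$.
\item The set $\Nk(\psi)$ equals $\{z:c_z(\psi)\le1\}$.  It is a finite union of
centres of nontrivial monomial valuations with $v(\psi)\ge A(v)$.  Moreover,
$c_z(\psi)<1$ if and only if some monomial valuation with $z\in Y(v)$ has
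$v(\psi)>A(v)$.
\item There is a constant $c_1$, depending only on $C$, such that
$v(f)\le c_1mA(v)$ for every chart valuation, every $m\ge1$, and every nonzero
$f\in V_m$.
\item Let $\psi_j$ be weights, locally uniformly bounded above, that converge
almost everywhere to $\psi$.  If $z_j\in\Nk(\psi_j)$ and $z_j\to z\in T$, then
$z\in\Nk(\psi)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), fix a small $\sigma>0$ and consider the image of the region
$\sigma s^{\alpha_i}/2<|\xi_i|<\sigma s^{\alpha_i}$, $1\le i\le d$, as $s\to0$.
It lies in a prescribed neighbourhood of $y$.  Its volume is comparable to
$s^{2A(v)}$, and $e^{-2\psi}$ is at least a constant times $s^{-2v(\psi)}$ on
it.  The volumes tend to zero and the integrals do not.

For (b), take a log resolution of $\prod f_i$.  Near a point of the resolution,
the pullback of $e^{-2c\psi}$ times the volume form has density comparable to
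$|\xi^e|^2/\max_j|\xi^{b_j}|^{2c}$, with $b_j\in\R_{\ge0}^d$.  In logarithmic
polar coordinates its integral becomes
\[
 \int_{\R_{\ge0}^d}\exp\{-2(A(v_\alpha)-c\,v_\alpha(\psi))\}\,d\alpha.
\]
This converges exactly when $A(v_\alpha)>c\,v_\alpha(\psi)$ for all
$\alpha\ne0$.  It suffices to test vectors $\alpha$ supported on the
coordinates that define $\Delta$.  The resolution is proper and has finitely
many strata, so (b) follows, using (a) for the converse implications.

For (c), a monomial multiple of $f$ is a polynomial of degree at most $c_1m$,
so $\ord_yf\le c_1m$.  By Skoda's lemma \cite[Chapter~5]{Demailly},
$|f|^{-2c}$ is integrable near $y$ when $c\ord_yf<1$.  Part (a) therefore gives
$v(f)\le A(v)\ord_yf$.

For (d), compactness of plurisubharmonic functions shows that $\psi_j$, and
hence the translates $\psi_j(xz_j/z)$, converge to $\psi$ in
$L^1_{\mathrm{loc}}$.  The Demailly--Koll\'ar theorem
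\cite[Theorem~0.2]{DemaillyKollar} states that $c_z$ is lower semicontinuous on
plurisubharmonic functions in this topology.  Thus $c_z(\psi)\le1$.
\end{proof}

\begin{lemma}[Extension]
\label{lem:extension}
Let $\psi$ have cost at most $t$, and let $t'>t$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item If $z$ is an isolated point of $\Nk(\psi)$, then for every $b\in\R^d$
there is $f\in V(b+\inte t'C)$ with $f(z)=1$ and $f=0$ on
$\Nk(\psi)\setminus\{z\}$.
\item If $z\notin\Nk(\psi)$, then for some $b\in\R^d$ there is $f\in V(b+t'C)$
with $f(z)\ne0$ and $f=0$ on $\Nk(\psi)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $B$ be the closed Euclidean unit ball, and choose $\sigma>0$ with
$tC+\sigma B\subset\inte t'C$.  Put
\[
 \Phi=\psi+b\cdot\Log x+\sigma\sqrt{1+|\Log x|^2}.
\]
The second term is pluriharmonic, and the third is smooth and strictly
plurisubharmonic.  Let $\chi$ be a smooth function, equal to $1$ near $z$, whose
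compact support meets $\Nk(\psi)$ only at $z$.  Then $e^{-2\Phi}$ is integrable
on the support of $\bar\partial\chi$.  Apply H\"ormander's theorem for singular
weights on the Stein manifold $T$ \cite[Chapter~5]{Demailly}, trivializing the
canonical bundle by the invariant $d$-form.  It gives a function $g$ with
$\bar\partial g=\bar\partial\chi$ and $\int_T|g|^2e^{-2\Phi}<\infty$ for Haar
measure.

The function $f=\chi-g$ is holomorphic.  Hence $g$ is continuous, and so it
vanishes on $\Nk(\psi)$.  Thus $f$ has the required values.  Expand
$f=\sum f_ax^a$.  The cost bound and Parseval's identity give
\[
 \sum_a|f_a|^2\int_{\R^d}
 \exp\Bigl\{2a\cdot y-2\max_{p\in b+tC+\sigma B}p\cdot y\Bigr\}\,dy<\infty.
\]
The integral diverges for $a\notin b+tC+\sigma B$.  This proves (a).

For (b), choose a positive integer $q$ with $qt+dm_0<qt'$, and choose
$\zeta\in T$ with $\zeta^q=z$; powers are taken coordinatewise.  The weight
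\[
 \psi'(x)=\psi(x^q)+d\max_i\log|x_i-\zeta_i|
\]
has cost at most $qt+dm_0$.  The set $\Nk(\psi')$ consists of
$S=\{x:x^q\in\Nk(\psi)\}$ and the isolated point $\zeta$.  By (a), some
$F\in V_{qt'}$ vanishes on $S$ but not at $\zeta$.  Write
\[
 F(x)=\sum_{e\in\{0,\dots,q-1\}^d}x^ef_e(x^q),\qquad f_e\in V(t'C-e/q).
\]
The set $S$ is invariant under multiplying coordinates by $q$th roots of unity,
and the summands belong to distinct characters of this action.  Hence every
$f_e$ vanishes on $\Nk(\psi)$.  At least one is nonzero at $z$.
\end{proof}

By \eqref{eq:circuit} and Lemma~\ref{lem:extension}(a), a circuit cannot have
property $\PP(0,t)$ with $t<w$.  The next four sections establish this property
for every circuit that is too small.

\section{Uniform growth on subvarieties}

For nonempty finite sets $\Gamma,\Gamma'\subset\Z^k$, the Brunn--Minkowski
inequality for $\Gamma+[0,1]^k$ and $\Gamma'+[0,1]^k$ gives the known estimate
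(see \cite{GreenTao})
\begin{equation}
 |\Gamma+\Gamma'+\{0,1\}^k|^{1/k}\ge|\Gamma|^{1/k}+|\Gamma'|^{1/k}.
 \label{eq:BM}
\end{equation}

Let $Y\subset T$ be an irreducible closed subvariety of dimension $k\ge1$, and
put $h_Y(m)=\dim V_m|_Y$.  Take local coordinates $\eta$ at a smooth point of
$Y$, and order exponents first by degree and then lexicographically.  Let $B_m$
be the set of least exponents of the nonzero elements of $V_m|_Y$.  Then
\begin{equation}
 |B_m|=h_Y(m),\qquad B_m+B_{m'}\subset B_{m+m'},\qquad\{0,1\}^k\subset B_{m_0}.
 \label{eq:exponents}
\end{equation}
The last inclusion holds because affine-linear polynomials realize every
$1$-jet, and products of at most $d$ of them lie in $V_{m_0}$.  Repeated use of
\eqref{eq:BM} gives, for all $m,m_1\ge0$,
\begin{equation}
 h_Y(m)^{1/k}\ge\Bigl\lfloor\frac m{m_1+m_0}\Bigr\rfloor h_Y(m_1)^{1/k}.
 \label{eq:superadditive}
\end{equation}

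The next estimate parallels \cite[Proposition~2.2 and Lemma~4.1]{WangXue}.

\begin{lemma}[Uniform restriction estimate]
\label{lem:restriction}
As $m\to\infty$, uniformly over irreducible $Y\subset T$ of dimension $k\ge1$,
\[
 \bigl(k!\,h_Y(m)\bigr)^{1/k}\ge(1-o(1))\,m/\kappa_k.
\]
\end{lemma}

\begin{proof}
Choose $k$ coordinates that are algebraically independent on $Y$, and extend
the lexicographic valuation in these variables to the function field of $Y$.
Sending $a$ to the value of $x^a|_Y$ maps $\Z^d$ onto a free abelian group of
rank $k$.  Call this map $\pi$.  Monomials with distinct values are linearly
independent, so
\[
 h_Y(m)\ge h_\pi(m):=|\pi(mC\cap\Z^d)|.
\]
The function $h_\pi$ is $h_{Y'}$ for a $k$-dimensional subtorus $Y'$, so it
satisfies \eqref{eq:superadditive}.

If the lemma fails, there are $\theta<\theta'<1/\kappa_k$, surjections
$\pi_j:\Z^d\to\Z^k$, and numbers $M_j\to\infty$ with
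$(k!\,h_{\pi_j}(M_j))^{1/k}\le\theta M_j$.  Pass to a subsequence along which
each $a\in\Z^d$ is eventually inside, or eventually outside, $\ker\pi_j$.  The
vectors of the first kind form a saturated subgroup, which is contained in
$\ker\pi_j$ for large $j$.  It is the kernel of a surjection
$\pi:\Z^d\to\Z^l$ with $l\ge k$.  For each fixed $m$, one has
$h_{\pi_j}(m)=h_\pi(m)$ for large $j$.

Choose $c$ so that $cC$ contains a centred fundamental parallelepiped of
$\ker\pi$.  Every integer point of $\pi((m-c)C)$ lifts to an integer point of
$mC$, so $h_\pi(m)\ge(1-o(1))\vol(\pi C)m^l$.  There is therefore an $m_1$ with
\[
 \bigl(k!\,h_\pi(m_1)\bigr)^{1/k}>\theta'(m_1+m_0);
\]
for $l=k$ this uses \eqref{eq:projection}.  Now \eqref{eq:superadditive} for
$\pi_j$ contradicts the choice of $M_j$ when $j$ is large.
\end{proof}

\section{Simultaneous reduction to small centres}
\label{sec:variational}

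\begin{proposition}[Small centre]
\label{prop:small-centre}
Let $0<\varepsilon\le1/2$, let $\ell\ge1$ be an integer, and let $Z\subset T$ be
a nonempty finite set with
\begin{equation}
 |Z|\,e^{-\varepsilon^2\ell/7}<\varepsilon/3.
 \label{eq:few-points}
\end{equation}
Then $Z$ has property $\PP(\ell-1,\tau)$, where
$\tau=\kappa(1+\varepsilon)^2d$.
\end{proposition}

The proof occupies this section.  Assume $\ell\le d$, since otherwise the
conclusion holds by convention.  Let $m$ be large and put $n=n_m$.  Asymptotic
notation in this section refers to $m\to\infty$ with $C$, $|Z|$, $\varepsilon$
and $\ell$ fixed.  It is uniform in all bases, valuations and charts.

A \emph{graded basis} is a basis $f_1,\dots,f_n$ of $V_m$ together with real
grades $\lambda_1,\dots,\lambda_n$.  Its filtration and its \emph{mass} are
\[
 \cF^\lambda=\operatorname{span}\{f_i:\lambda_i\ge\lambda\},\qquad
 \cM=\sum_ie^{-\lambda_i}
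 =\int_\R\dim(V_m/\cF^\lambda)\,e^{-\lambda}\,d\lambda.
\]
For a chart valuation put
\[
 g_v(f)=\frac\tau m\,v(f)-A(v).
\]
The valuation \emph{dominates} the graded basis if $g_v(f_i)\ge\lambda_i$ for
every $i$, and does so \emph{strictly} if all these inequalities are strict.
Domination means that $g_v\ge\lambda$ on $\cF^\lambda$, so it depends only on
the filtration.  A graded basis is \emph{admissible} if $\cM\le n$ and every
$z\in Z$ lies in the centre of a dominating monomial valuation.  A basis with
all grades zero is admissible, by the trivial valuation.

Since $1\in V_m$, every valuation has $v(f_i)=0$ for some $i$.  If $\cM\le n$
and $v$ dominates, this fact and Lemma~\ref{lem:tests}(c) give
\begin{equation}
 A(v)\le\log n,\qquad-\log n\le\lambda_i\le c_1\tau\log n.
 \label{eq:a-priori}
\end{equation}
If $\cM<n$, then some grade is positive.  In that case define
\begin{equation}
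 \psi=\frac\tau m\max\Bigl\{\sum_ip_i\log|f_i|:
 p_i\ge0,\ \sum_ip_i=1,\ \sum_ip_i\lambda_i\ge0\Bigr\}.
 \label{eq:basis-weight}
\end{equation}
The maximum may be taken over the vertices of a polytope.  Thus $\psi$ is a
weight, and its cost is at most $\tau$.

\begin{lemma}[Duality and compactness]
\label{lem:duality}
\leavevmode
\begin{enumerate}[label=\textup{(\alph*)}]
\item Suppose that $\cM<n$.  A dominating valuation is nontrivial and has
$v(\psi)\ge A(v)$.  Conversely, if $v$ is nontrivial and $v(\psi)\ge A(v)$, then
a positive multiple of $v$ dominates, strictly if $v(\psi)>A(v)$.
\item Consider a sequence of graded bases whose masses tend to $\cM_0<n$.
Suppose that, for every $z\in Z$, the $j$th basis is dominated by a chart
valuation at a point $z^{(j)}$, where $z^{(j)}\to z$.  Then some admissible
graded basis has mass $\cM_0$.
\end{enumerate}
In particular, there is an admissible graded basis of least mass.
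\end{lemma}

\begin{proof}
The first assertion of (a) follows from the definitions.  For the converse, the
vector with entries $\frac\tau mv(f_i)-v(\psi)$ has nonnegative inner product
with every $p\ge0$ satisfying $\sum p_i\lambda_i\ge0$.  Farkas' lemma gives
$\theta\ge0$ with
\[
 \frac\tau m\,v(f_i)-v(\psi)\ge\theta\lambda_i\qquad(1\le i\le n).
\]
Some $v(f_i)$ is zero and $v(\psi)>0$, so $\theta>0$.  The valuation $v/\theta$
is as required.

For (b), fix a Hermitian inner product on $V_m$.  Gram--Schmidt
orthonormalization in order of decreasing grade preserves each filtration.  By
\eqref{eq:a-priori}, a subsequence of the resulting graded bases converges to a
graded basis of mass $\cM_0$.  One limiting grade is positive, so the polytopes
in \eqref{eq:basis-weight} converge.  The weights are locally uniformly bounded
above, and they converge off the zeros of the limiting basis.  Part (a) and
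Lemma~\ref{lem:tests}(a),(d) give $Z\subset\Nk(\psi)$ for the limiting weight.
The limit is then admissible by Lemma~\ref{lem:tests}(b) and part (a).

If the infimum of the admissible masses is $n$, the zero grading attains it.
Otherwise apply (b) with $z^{(j)}=z$.
\end{proof}

\begin{lemma}[Simultaneous improvement]
\label{lem:improvement}
Let $m$ be sufficiently large.  Suppose that an admissible graded basis is
dominated by monomial valuations $v_z$ with $z\in Y(v_z)$, one for each
$z\in Z$.  Suppose also that each $v_z$ either dominates strictly or has
$\dim Y(v_z)\ge\ell$.  Then the graded basis does not have least mass.
\end{lemma}

\begin{proof}
Assume that its mass $\cM$ is least.  Define ideals
\[
 I_\lambda=\{f\in R:g_{v_z}(f)\ge\lambda\text{ for all }z\in Z\},\qquad
 I_{>\lambda}=\bigcup_{\lambda'>\lambda}I_{\lambda'}.
\]
The spaces $I_\lambda\cap V_m$ contain $\cF^\lambda$ and form the filtration of
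an admissible graded basis.  By minimality, $\cF^\lambda=I_\lambda\cap V_m$.
Put
\[
 s=\frac{\varepsilon\ell}d,\qquad V_+=V_{(1+s)m+m_0},\qquad
 \gr^\lambda V_+=(I_\lambda\cap V_+)/(I_{>\lambda}\cap V_+),
\]
and
\[
 \cM_+=\sum_\lambda e^{-\lambda}\dim\gr^\lambda V_+
 =\int_\R\dim\bigl(V_+/(I_\lambda\cap V_+)\bigr)e^{-\lambda}\,d\lambda.
\]

\emph{Step 1: the mass grows slowly.}
Let $I\subset R$ be any ideal, and put $a=\dim(I\cap V_m)\le n$.  The space
$I\cap V_+$ contains $(I\cap V_m)V_{sm}V_{m_0}$.  If $a>0$, apply
\eqref{eq:BM} to the lexicographically leading exponents in $\Z^d$.  This gives
\[
 \dim(I\cap V_+)\ge\bigl(a^{1/d}+n_{sm}^{1/d}\bigr)^d
 \ge a\bigl(1+(n_{sm}/n)^{1/d}\bigr)^d\ge(1+s)^da-O(m^{d-1}).
\]
Since $\dim V_+=(1+s)^dn+O(m^{d-1})$, it follows, also when $a=0$, that
\[
 \dim V_+/(I\cap V_+)\le(1+s)^d\dim V_m/(I\cap V_m)+O(m^{d-1}).
\]
Let $A_*=\max_zA(v_z)$.  For $\lambda\le-A_*$ one has $I_\lambda=R$, so
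integration gives
\[
 \cM_+\le(1+s)^d\cM+O(m^{d-1}e^{A_*}).
\]
To absorb the error, put $m'=m/(c_1\tau\log n)$ and choose $z$ with
$A(v_z)=A_*$.  By Lemma~\ref{lem:tests}(c) and \eqref{eq:a-priori}, every
nonzero $f\in V_{m'}$ has $g_{v_z}(f)\le1-A_*$.  Hence
$\cM\ge n_{m'}e^{A_*-1}$, and $n_{m'}$ has order $(m/\log m)^d$.  Consequently,
\begin{equation}
 \cM_+\le\bigl(e^{\varepsilon\ell}+o(1)\bigr)\cM.
 \label{eq:slow-growth}
\end{equation}

\emph{Step 2: vanishing along a large centre imposes few conditions.}
Let $Z'$ be the set of $z\in Z$ at which domination is not strict.  Fix
$z\in Z'$, and write $Y=Y(v_z)$ and $k=\dim Y\ge\ell$.  Choose a good point
$y_z\in Y$ with chart \eqref{eq:good-chart}.  For a grade $\lambda$ of the
basis, put
\[
 b=\frac m\tau\bigl(\lambda+A(v_z)\bigr),\qquad
 \nu=(1+\varepsilon)\frac{km}\tau.
\]
Every Taylor term $\xi^\beta\eta^\gamma\omega^\delta$ of an element of
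$I_\lambda$ has $\alpha\cdot\beta\ge b$.  Let $\cG_z^\lambda$ consist of the
elements of $\cF^\lambda$ that have no term with $\alpha\cdot\beta=b$ and
$|\gamma|<\nu$.  This subspace contains $I_{>\lambda}\cap V_m$.

Order the exponents $(\beta,\gamma,\delta)$ first by $\alpha\cdot\beta$, then by
$|\gamma|$, and then lexicographically.  This is a well-order compatible with
addition.  Consider the least exponents of elements of $\cF^\lambda$ for which
$\alpha\cdot\beta=b$.  Group them according to $(\beta,\delta)$, and let
$\Gamma_1,\Gamma_2,\ldots\subset\Z^k$ be the resulting nonempty sets of vectors
$\gamma$.  The codimension of $\cG_z^\lambda$ in $\cF^\lambda$ is the number of
these exponents with $|\gamma|<\nu$.  Thus
\begin{equation}
 \dim\cF^\lambda/\cG_z^\lambda\le\sum_i\min\{|\Gamma_i|,\Omega\},\qquad
 \Omega=\frac{(\nu+k)^k}{k!}.
 \label{eq:conditions}
\end{equation}

A Laurent polynomial that does not vanish on $Y$ has least exponent
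$(0,\gamma,0)$, where $\gamma$ is the least exponent of its restriction to $Y$.
Multiply elements of $\cF^\lambda$ by such elements of $V_{sm}$ and $V_{m_0}$.
The products lie in $I_\lambda\cap V_+$.  Products whose least exponents are
distinct and satisfy $\alpha\cdot\beta=b$ are independent modulo
$I_{>\lambda}$.  With $h=h_Y(sm)$, \eqref{eq:BM} and \eqref{eq:exponents} give
\begin{equation}
 \dim\gr^\lambda V_+\ge\sum_i\bigl(|\Gamma_i|^{1/k}+h^{1/k}\bigr)^k.
 \label{eq:products}
\end{equation}
Each term of \eqref{eq:products} is at least $(1+(h/\Omega)^{1/k})^k$ times the
corresponding term of \eqref{eq:conditions}.  By Lemma~\ref{lem:restriction},
\[
 (h/\Omega)^{1/k}\ge(1-o(1))\frac{sm}{\kappa\nu}
 =(1-o(1))\,\varepsilon(1+\varepsilon)\frac\ell k.
\]
Since $(1+x\ell/k)^k\ge(1+x)^\ell$ for $k\ge\ell$ and $x\ge0$, this proves
\begin{equation}
 \dim\cF^\lambda/\cG_z^\lambda
 \le(1+o(1))(1+\varepsilon+\varepsilon^2)^{-\ell}\dim\gr^\lambda V_+.
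 \label{eq:few-conditions}
\end{equation}

\emph{Step 3: all valuations are perturbed together.}
Put $\cG^\lambda=\cF^\lambda\cap\bigcap_{z\in Z'}\cG_z^\lambda$.  On $[0,1/2]$
the derivative of $\log(1+x+x^2)-x$ is $(x-x^2)/(1+x+x^2)\ge2x/7$.  Hence
$\log(1+\varepsilon+\varepsilon^2)\ge\varepsilon+\varepsilon^2/7$.  For large
$m$, \eqref{eq:few-points}, \eqref{eq:slow-growth} and
\eqref{eq:few-conditions} now give
\begin{equation}
 \sum_\lambda e^{-\lambda}\dim\cF^\lambda/\cG^\lambda\le\frac\varepsilon3\,\cM,
 \label{eq:small-loss}
\end{equation}
where the sum is over the distinct grades.

For each grade $\lambda$, choose vectors that give a basis of $\cG^\lambda$
modulo $I_{>\lambda}\cap V_m$, and assign them the new grade
$\lambda+\varepsilon\rho$.  Choose also vectors that give a basis of
$\cF^\lambda/\cG^\lambda$, and assign them the grade $\lambda-\rho$.  Here
$\rho>0$ is small.  By \eqref{eq:small-loss}, the new graded basis has mass at
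most
\begin{equation}
 \Bigl\{\Bigl(1-\frac\varepsilon3\Bigr)e^{-\varepsilon\rho}
 +\frac\varepsilon3e^\rho\Bigr\}\cM<\cM.
 \label{eq:gain}
\end{equation}

For $z\notin Z'$, the valuation $v_z$ still dominates when $\rho$ is small.  For
$z\in Z'$, use $v'=v_z^{y_z,\rho/k}$, which has $A(v')=A(v_z)+\rho$.  By
\eqref{eq:perturbation}, $g_{v'}\ge\lambda-\rho$ on $\cF^\lambda$.  Now let
$f\in\cG^\lambda$.  Its terms with $\alpha\cdot\beta=b$ have $v'$-weight at
least $b+\rho\nu/k$.  For small $\rho$ so do all its other terms, because the
values of $\alpha\cdot\beta$ are discrete.  Therefore
\[
 g_{v'}(f)\ge\lambda+(1+\varepsilon)\rho-\rho=\lambda+\varepsilon\rho,
\]
and $v'$ dominates the new graded basis.

The restrictions on $\rho$ do not depend on the good points $y_z$.  Fix $\rho$
and let $y_z\to z$ for every $z\in Z'$, along a sequence on which the new masses
converge.  Lemma~\ref{lem:duality}(b) and \eqref{eq:gain} produce an admissible
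graded basis of mass less than $\cM$, a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:small-centre}]
The trivial valuation has a centre of dimension $d\ge\ell$.  By
Lemma~\ref{lem:improvement}, the zero grading does not have least mass.  Take an
admissible graded basis of least mass $\cM<n$, and let $\psi$ be its weight.  By
Lemmas~\ref{lem:duality}(a) and~\ref{lem:tests}(a), $Z\subset\Nk(\psi)$.  Suppose
that every $z\in Z$ has $c_z(\psi)<1$ or $\dim_z\Nk(\psi)\ge\ell$.  Then
Lemmas~\ref{lem:tests}(b) and~\ref{lem:duality}(a) supply valuations as in
Lemma~\ref{lem:improvement}, contrary to minimality.  Hence some $z_0\in Z$ has
$c_{z_0}(\psi)=1$ and $\dim_{z_0}\Nk(\psi)\le\ell-1$.
\end{proof}

\section{From small centres to curves}

The next step is the cutting procedure of Angehrn and Siu \cite{AngehrnSiu},
written for weights on the torus.

\begin{proposition}[Cutting one dimension]
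\label{prop:cutting}
Let $1\le k\le d$ and $t_0>\kappa_kk|Z|^{1/k}$.  If $Z$ has property $\PP(k,t)$,
then it has property $\PP(k-1,t+t_0)$.
\end{proposition}

\begin{proof}
Choose $t_1$ with $\kappa_kk|Z|^{1/k}<t_1<t_0$, and put
$\nu=\lfloor km/t_1\rfloor+1$.  For large $m$, Lemma~\ref{lem:restriction} gives
\begin{equation}
 h_Y(m)>|Z|\binom{\nu+k-1}{k}
 \label{eq:parameter-count}
\end{equation}
for every irreducible $Y$ of dimension $k$.

If $k=d$, some nonzero $g\in V_m$ vanishes to order at least $\nu$ at every
point of $Z$.  By Lemma~\ref{lem:tests}(a), the weight $(t_1/m)\log|g|$ has
$c_z\le1$ on $Z$.  Multiplying it by the largest of these thresholds gives
$\PP(d-1,t_1)$.

Let $k<d$, and take $\psi$ and $z_0$ from $\PP(k,t)$.  Call $z\in Z$ tight if
$c_z(\psi)=1$.  Let $\cY(z)$ be the set of irreducible components of $\Nk(\psi)$
through $z$.  Replacing $z_0$ by a tight point with a smaller set $\cY(z)$ if
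necessary, assume that $\cY(z_0)$ is minimal under inclusion among tight
points.  If all its members have dimension less than $k$, the proof is complete.
Otherwise choose $Y\in\cY(z_0)$ of dimension $k$, and put
\[
 Z^*=\{z\in Z:z\text{ is tight and }\cY(z)=\cY(z_0)\}\subset Y.
\]
Every other tight point lies on a component outside $\cY(z_0)$.  Choose
$g_0\in R$ that vanishes on all such components and at no point of $Z^*$.  Put
$\psi_1=\psi+\sigma\log|g_0|$, with $\sigma>0$ so small that $\psi_1$ has cost
at most $t+t_0-t_1$.  By Lemma~\ref{lem:tests}(b),
\[
 c_z(\psi_1)=1\quad(z\in Z^*),\qquad c_z(\psi_1)<1\quad(z\in Z\setminus Z^*),
\]
and $Y$ is the centre of a nontrivial monomial valuation $v$ with
$v(\psi_1)\ge A(v)$.  Let $a=\min\{\alpha_1,\dots,\alpha_r\}>0$.

Fix $m$ so large that \eqref{eq:parameter-count} holds and $V_m$ contains
nonzero generators $p_1,\dots,p_q$ of the ideal of $Y$.  Fix $0<\delta<1$ with
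\[
 Z\setminus Z^*\subset\Nk((1-\delta)\psi_1),\qquad
 \delta A(v)\le a\Bigl(\frac{t_1}m-\frac k\nu\Bigr).
\]
Let $V'\subset V_m$ be a normed complement to the kernel of restriction to $Y$.
For a unit vector $g\in V'$ define
\[
 \varphi_g=\frac{t_1}m\log\max\{|g|,|p_1|,\dots,|p_q|\}.
\]
Choose a good point $y_z\in Y$ for each $z\in Z^*$.  By
\eqref{eq:parameter-count}, there is a unit vector $g$ such that $g|_Y$ vanishes
to order at least $\nu$ at all these points.  The valuation $v'=v^{y_z,a/\nu}$
is at least $a$ on $g$ and on every $p_i$.  Hence
\[
 v'\bigl((1-\delta)\psi_1+\varphi_g\bigr)
 \ge(1-\delta)A(v)+\frac{at_1}m\ge A(v)+\frac{ka}\nu=A(v').
\]
Let $y_z\to z$ and pass to a limit of the unit vectors.
Lemma~\ref{lem:tests}(a),(d) gives a unit vector $g\in V'$ with
$Z^*\subset\Nk((1-\delta)\psi_1+\varphi_g)$.

Let $\theta\in[0,1]$ be least such that
$\psi_2=(1-\delta)\psi_1+\theta\varphi_g$ has $Z^*\subset\Nk(\psi_2)$.  It exists
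by Lemma~\ref{lem:tests}(d), and it is positive because $c_z(\psi_1)=1$ on
$Z^*$.  Some $z\in Z^*$ has $c_z(\psi_2)=1$; otherwise the strict inequalities
in Lemma~\ref{lem:tests}(b) would allow $\theta$ to decrease.  Near this point,
$e^{-2(1-\delta)\psi_1}$ is integrable, and $\varphi_g$ is locally bounded off
$Y\cap\{g=0\}$.  Thus $\dim_z\Nk(\psi_2)\le k-1$.  Finally,
$Z\subset\Nk(\psi_2)$, and $\psi_2$ has cost at most $t+t_0$.
\end{proof}

\begin{corollary}[Linearly many points]
\label{cor:linear}
There is a number
\[
 E=\kappa d+O(d^{5/6}),
\]
depending only on $d$ and $\kappa$, such that every nonempty $Z\subset T$ with
$|Z|\le8(E+3)$ has property $\PP(1,E)$.  The implied constant is absolute.
\end{corollary}

\begin{proof}
For a constant $L\ge3$, put
\[
 N_0=Ld,\qquad\varepsilon=\tfrac12d^{-1/6},\qquad
 \ell=\lfloor7\varepsilon^{-2}\log(3N_0/\varepsilon)\rfloor+1,
\]
and
\[
 E=\kappa(1+\varepsilon)^2d+\kappa\sum_{k=2}^\ell kN_0^{1/k}+1.
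\]
Propositions~\ref{prop:small-centre} and~\ref{prop:cutting} give $\PP(1,E)$
whenever $|Z|\le N_0$.  Splitting the sum at $k=\log N_0$ bounds it by
$e\ell^2+\sqrt{N_0}\log^2N_0$.  Hence
\[
 E=\kappa d+O\bigl(\sqrt L\,(\log L)^2\,d^{5/6}\bigr)
\]
with an absolute implied constant.  A sufficiently large absolute constant $L$
makes $8(E+3)\le Ld$ for every $d\ge1$.
\end{proof}

This number $E$ is fixed for the rest of the paper.

\section{Transfer from a spanning subset}

Cutting from a surface to a curve at $N$ points costs a multiple of $\sqrt N$,
which is not bounded in terms of $d$.  For a circuit, this cost can be avoided.

\begin{proposition}[Circuit transfer]
\label{prop:transfer}
Every circuit $Z$ with $|Z|\le w$ has property $\PP(1,E)$.
\end{proposition}

\begin{proof}
Put $D=E+3$.  The case $d=1$ holds by convention.  By
Corollary~\ref{cor:linear}, assume that $|Z|>8D$.

Every set of one or two points has property $\PP(0,E+5/2)$, by
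Corollary~\ref{cor:linear} and Proposition~\ref{prop:cutting}.  By
Lemma~\ref{lem:extension}(a), each space $V(b+DC)$ therefore has an element that
is nonzero at exactly one point of such a set.  Thus every translate of $DC$
contains a lattice point.  Since monomials vanish nowhere on $T$, every
translate of $DC$ also interpolates on all pairs of points.

Identify each $z\in Z$ with the evaluation functional at $z$ on $U=V_{2D}$.  Any
two of these functionals are independent.  Put $j=\lfloor w/(4D)\rfloor$, so
that $j\ge2$ and $j\ge w/(8D)$.  Let $Z_1$ be a maximal independent subset of
$Z$, let $Z_2$ be a maximal independent subset of $Z\setminus Z_1$, and continue
to $Z_j$, allowing empty sets.  The sizes are nonincreasing, so
\[
 |Z_j|\le|Z|/j\le8D.
\]

Suppose that $|Z_1|>|Z_j|$, and choose $z_1\in Z_1$ outside the span of $Z_j$.
Then neither $Z_1\setminus\{z_1\}$ nor $Z\setminus(Z_1\cup\dots\cup Z_{j-1})$ has
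$z_1$ in its span.  For $1<i<j$, the set $Z_i$ is a union of two sets with the
same property.  Indeed, if $z_1$ is a combination of $Z_i$ in which $p$ has a
nonzero coefficient, take $\{p\}$ and $Z_i\setminus\{p\}$.  These $2j-2$ sets
cover $Z\setminus\{z_1\}$.  For each of them, choose an element of $U$ that
vanishes on it but not at $z_1$.  The product lies in $V_{w-4D}$.  Multiplication
by a monomial $x^a$ with $a\in o+DC$ places it in $V(\inte K)$, contrary to
\eqref{eq:circuit}.  Hence $|Z_1|\le8D$.

Corollary~\ref{cor:linear} now gives a weight $\psi$ and a point $z_0\in Z_1$
that witness $\PP(1,E)$ for $Z_1$.  Suppose that some $z\in Z$ lies outside
$\Nk(\psi)$.  By Lemma~\ref{lem:extension}(b), there are $b\in\R^d$ and
$f\in V(b+DC)$ such that $f$ vanishes on $Z_1$ but not at $z$.  Choose a lattice
point $a\in-b+DC$.  Then $x^af\in U$, which is impossible because $Z_1$ spans
$Z$.  Thus $Z\subset\Nk(\psi)$, and the same weight and point witness
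$\PP(1,E)$ for $Z$.
\end{proof}

\section{Layer bound and attainment}

One cut remains, and on a curve \eqref{eq:projection} holds with $\kappa_1=1$.
This gives the coefficient $1$ of the lattice width.  Recall that
$E=2d+O(d^{5/6})$ in general and $E=d+O(d^{5/6})$ for centrally symmetric
bodies.

\begin{theorem}[Interpolation]
\label{thm:interpolation}
Let $K\subset\R^d$ be a convex body, and let $z_1,\dots,z_N$ be distinct points
of $(\CC^*)^d$.  If
\[
 N<w(K)-E,
\]
then Laurent polynomials with exponents in $\inte K$ take arbitrary values at
$z_1,\dots,z_N$.
\end{theorem}

\begin{proof}
Otherwise these points contain a circuit $Z$, and $E+|Z|<w$.
Proposition~\ref{prop:transfer} gives $\PP(1,E)$.
Proposition~\ref{prop:cutting} with $k=1$ then gives $\PP(0,t)$ for some $t<w$.
Lemma~\ref{lem:extension}(a), with $b=o$ and $t'=w$, produces an element of
$V(\inte K)$ that is nonzero at exactly one point of $Z$.  This contradicts
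\eqref{eq:circuit}.
\end{proof}

\begin{theorem}[Uniform occupied-layer bound]
\label{thm:layers}
Let $K\subset\R^d$ be a convex body, and let $\phi:\Z^d\to G$ be a homomorphism
onto a finite or infinite abelian group.  Then
\[
 |\phi(\inte K\cap\Z^d)|\ge\min\{|G|,\ w(K)-E-1\}.
\]
In particular, every nonzero integer functional has at least $w(K)-E-1$ occupied
levels, and
\[
 w(K)-E-1\le\aw(K)\le w(K)+1.
\]
\end{theorem}

\begin{proof}
Let $N$ be the largest integer with $N\le|G|$ and $N<w-E$, and assume $N\ge1$.
Choose distinct characters $\chi_1,\dots,\chi_N:G\to\CC^*$.  There are distinct
points $z_i\in T$ with $z_i^a=\chi_i(\phi(a))$ for all $a\in\Z^d$.  By
Theorem~\ref{thm:interpolation}, the matrix $(z_i^a)$ with
$a\in\inte K\cap\Z^d$ has rank $N$.  Its column at $a$ depends only on
$\phi(a)$, so $\phi$ takes at least $N$ values.  A nonzero integer functional
has infinite image, and a direction of least width has at most $w+1$ occupied
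levels.
\end{proof}

\begin{proposition}[Attainment at every width]
\label{prop:attainment}
For every $d\ge2$ and every real $w\ge2d$, there are a simplex $K_\sharp$ and a
centrally symmetric body $K_\flat$ in $\R^d$, both of lattice width $w$, with
\[
 \aw(K_\sharp)\le w-2d+O(\sqrt d),\qquad\aw(K_\flat)\le w-d+2.
\]
\end{proposition}

\begin{proof}
Mayrhofer, Schade and Weltge \cite{MSW} construct simplices in $\R^{d-1}$ with
no interior lattice point and lattice width $2d-O(\sqrt d)$.  Shrinking such a
simplex gives a simplex $S$ with $S\cap\Z^{d-1}=\emptyset$ whose width $w_0$
satisfies $2d-O(\sqrt d)\le w_0\le2d$.  Choose $p\in S$ and put
\[
 K_\sharp=\Bigl\{(x,h)\in\R^{d-1}\times\R:0\le h\le w,\
 x\in p+\frac h{w_0}(S-p)\Bigr\}.
\]
The last coordinate has width $w$.  Every integer functional that is not a
multiple of it has width at least $w$ on the facet $h=w$.  Hence
$w(K_\sharp)=w$.  The slices with $h\le w_0$ lie in $S$ and contain no lattice
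point.  At most $w-w_0+1$ levels of the last coordinate are occupied.

For the symmetric example take
\[
 K_\flat=\Bigl\{x\in\R^d:\sum_i|x_i-\tfrac12|\le\tfrac w2\Bigr\}.
\]
Its width in direction $u$ is $w\max_i|u_i|$.  Each of its lattice points
satisfies $|a_1-\frac12|\le(w-d+1)/2$, which allows at most $w-d+2$ values of
$a_1$.
\end{proof}

\begin{corollary}[Asymptotic extremum]
\label{cor:extremum}
Uniformly for $d\ge2$ and $w\ge2d$,
\[
 \boxed{\min\{\aw(K):K\subset\R^d,\ w(K)=w\}=w-2d+O(d^{5/6})}.
\]
Among centrally symmetric bodies the minimum is $w-d+O(d^{5/6})$.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:layers} gives the lower bounds, and
Proposition~\ref{prop:attainment} gives the upper bounds.
\end{proof}

\begin{remark}[Real and occupied layers]
Suppose that a branching rule may choose any integer functional and may discard
every layer without a lattice point.  It then saves at most $(2+o(1))d$ branches
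over listing all real layers in a direction of least width.  For every $w\ge2d$,
some body of width $w$ permits a saving of this size.
\end{remark}

\section{Two consequences of interpolation}

An exponential sum with at most $r$ terms is a function
$a\mapsto\sum_{j=1}^rc_jz_j^a$ on $\Z^d$, where $c_j\in\CC$ and $z_j\in T$.

\begin{corollary}[Sampling of sparse exponential sums]
If $w(K)>2r+E$, then two exponential sums with at most $r$ terms that agree on
$K\cap\Z^d$ agree on $\Z^d$.  If $w(K)<2r-1$, this fails.
\end{corollary}

\begin{proof}
The difference of two such sums has at most $2r$ terms, so the first assertion
follows from Theorem~\ref{thm:interpolation}.  For the second, let $u$ be a
direction of least width.  The $2r$ characters $a\mapsto j^{u\cdot a}$,
$1\le j\le2r$, are independent on $\Z^d$.  On $K\cap\Z^d$ they span a space of
dimension at most $w(K)+1<2r$.  Split a linear relation among them into two
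halves.
\end{proof}

The covering gonality $\operatorname{cov.gon}(X)$ of a variety is the least
gonality of a curve through a general point.  The degree of irrationality
$\operatorname{irr}(X)$ is the least degree of a dominant rational map to
$\mathbb P^{\dim X}$, and it is at least the covering gonality \cite{BDELU}.  A
Laurent polynomial is nondegenerate if, for every face of its Newton polytope
including the polytope itself, the terms on that face have no zero in $T$ at
which their gradient vanishes.

\begin{corollary}[Gonality of toric hypersurfaces]
\label{cor:gonality}
Let $d\ge2$, let $f$ be a nondegenerate Laurent polynomial with $d$-dimensional
Newton polytope $K$, and let $X=\{f=0\}\subset(\CC^*)^d$.  Then
\[
 w(K)-E\le\operatorname{cov.gon}(X)\le\operatorname{irr}(X)\le w(K).
\]
\end{corollary}

\begin{proof}
By Khovanskii \cite{Khovanskii}, $X$ is smooth and irreducible.  Moreover, for
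$g\in V(\inte K)$, the residue of
$(g/f)\,\frac{dx_1}{x_1}\wedge\dots\wedge\frac{dx_d}{x_d}$ extends to a
holomorphic form on a smooth projective compactification $\overline X$.  After a
unimodular change of coordinates, the last coordinate attains the lattice width.
Forgetting $x_d$ then gives a map $X\to(\CC^*)^{d-1}$ of degree $w(K)$.  This
proves the upper bound.

The lower bound uses the trace argument of \cite[Section~1]{BDELU}.  Put
$c=\operatorname{cov.gon}(X)$.  There is a smooth family of projective curves of
gonality $c$ whose total space $\mathcal X$ is smooth of dimension $d-1$ and maps
dominantly to $\overline X$.  It can be chosen so that a general fibre $\Gamma$
maps birationally onto its image.  The canonical bundle of $\mathcal X$ restricts
to that of $\Gamma$.  The residues therefore give holomorphic one-forms
$g\,\omega$ on $\Gamma$ for all $g\in V(\inte K)$, where $\omega$ is one fixed
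nonzero meromorphic form.

A general fibre of a degree-$c$ map $\Gamma\to\mathbb P^1$ maps to $c$ distinct
points of $X$, and $\omega$ has no zero or pole on it.  The trace of $g\,\omega$
is a holomorphic one-form on $\mathbb P^1$, hence zero.  This is a nontrivial
linear relation among the values of $g$ at the $c$ points, independent of $g$.
Theorem~\ref{thm:interpolation} gives $c\ge w(K)-E$.
\end{proof}

\section{Relation to prior work and limitations}

De Loera, Marsters and O'Neill \cite{DMO} describe the occupied levels of large
dilates of a fixed body, and Barvinok and Woods \cite{BarvinokWoods} bound gaps
between occupied levels in directions of nearly least width.
Theorem~\ref{thm:layers} is uniform in both the body and the direction.  For
interpolation, Ambro and Ito \cite{AmbroIto} compare the lattice width with the
Seshadri constant of a toric variety up to a factor $d$, and they derive
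flatness from vanishing theorems.  Their results also cover jets, which
Theorem~\ref{thm:interpolation} does not.

The idea of minimizing an exponential sum of vanishing orders, and of perturbing
a minimizer along its centre, comes from the proof of Fujita's freeness
conjecture \cite{Fujita}.  Wang and Xue \cite{WangXue} applied it to flatness;
their paper also records related independent work.  For one point, their bound
$2d/(d+1)^{1/d}$ is stronger than Theorem~\ref{thm:interpolation}.  Two further
ingredients are needed here.  The exponentially small loss in
Lemma~\ref{lem:improvement} permits many valuations to be perturbed at once, and
Proposition~\ref{prop:transfer} makes the error independent of the number of
points.  Lemma~\ref{lem:extension}(b) is a torus analogue of continuous global
generation on abelian varieties \cite{PareschiPopa}.

For adjoint bundles on general projective varieties, separation of several
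points goes back to \cite{AngehrnSiu}.  Han \cite[Theorem~5.4]{Han} separates $N$
points in dimension $d$ at level $O(d+N\sqrt d)$.  Chen, Church and Zhao
\cite[Theorem~C]{CCZ} obtain the leading term given by the least degree of a
curve, with an error of the order of the square root of the level.  In the toric
setting, Theorem~\ref{thm:interpolation} replaces that error by a term depending
only on the dimension.  Corollary~\ref{cor:gonality} has more precise
predecessors for curves \cite{Kawaguchi,CastryckCools}, for projective
hypersurfaces \cite{BDELU}, and for the degree of irrationality of sufficiently
ample divisors \cite{LSU,LebovitzStapleton}.  The corollary applies to every
full-dimensional Newton polytope.

The coefficients $2$ and $1$ in $E$ rest on the preprint \cite{Mahler}, which
enters only through \eqref{eq:volume-width}.  With \cite{Kuperberg} in its place,
every statement involving $E$ holds with coefficients $8/\pi$ and $4/\pi$, and
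only the sharp constants in Corollary~\ref{cor:extremum} are lost.  The error
$O(d^{5/6})$ is not claimed to be optimal, and no exact low-dimensional constants
of the kind in \cite{Liu} are obtained.  The results do not treat nonreduced
subschemes, positive characteristic, or coverings by nonparallel hyperplanes.

\end{document}
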